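# Convergent Algorithms and Oracle Complexity for Split Problems with a Nonlinear Monotone Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study split variational inequality and equilibrium problems whose two unknowns are linked by an arbitrary maximal monotone operator, accessed through its resolvent, and lie in a known bounded closed convex set $K\subset H\times H$. For every such $K$, the number of evaluations needed for accuracy $\varepsilon$ is governed by the largest number of points of $K$ that pairwise satisfy $\langle u_i-u_j,w_i-w_j\rangle\ge\varepsilon^2$. The upper and lower bounds agree up to a fixed power of $\operatorname{diam}K/\varepsilon$, a logarithmic factor, and a constant rescaling of $\varepsilon$. Computation between evaluations is not counted. When $H$ is separable, some deterministic algorithm converges strongly on all solvable instances if and only if the inner product is weakly sequentially upper semicontinuous on $K$.

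## 1. Introduction

Throughout, $H$ is a nonzero real Hilbert space. Given nonempty closed convex sets $C,Q\subset H$ and an operator $\Psi$, the split feasibility problem asks for
$$u\in C\quad\text{with}\quad\Psi(u)\in Q.\tag{1}$$
More generally, the two constraints may be a variational inequality for a mapping $A$ and an equilibrium problem for a bifunction $\varrho$:
$$u\in\mathrm{VI}(A,C),\qquad\Psi(u)\in\mathrm{EP}(\varrho,Q).\tag{2}$$
For linear $\Psi$, problems of this kind are convex under the usual monotonicity assumptions, and many algorithms are available; see [1–3].

Ma [4] proposed to treat split problems with a nonlinear $\Psi$. He proved strong convergence of an algorithm when $\Psi$ is weakly continuous, strongly monotone, and maps $C$ onto $C$. In his formulation both constraints are convex in the variable $\Psi(u)$, so $\Psi$ acts as a change of variables. Problems (1) and (2) put one convex constraint on $u$ and another on $\Psi(u)$, and in general neither variable makes them convex.

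For nonlinear (1), existing results assume a convex proximity function [5], reach stationary points [6], or require polynomial data [7]. For monotone $\Psi$, Spingarn's method [8] covers the case in which $C$ and $Q$ are complementary orthogonal subspaces. Recent splitting methods for semimonotone and composite inclusions [9, 10] give sufficient conditions for convergence in further structured cases. To our knowledge, no earlier result determines for which constraint sets the problem can be solved for all monotone $\Psi$, or at what cost. We answer both questions for bounded sets, in the following formulation.

**Problem 1.** Fix a nonempty bounded closed convex set $K\subset H\times H$. Given a maximal monotone operator $\Psi$ and a nonexpansive mapping $R:K\to H\times H$, find a point of
$$\Upsilon=K\cap\operatorname{gra}\Psi\cap\operatorname{Fix}(R),$$
which is assumed nonempty.

With $K=C\times Q$, this contains (1) and (2). Our answers involve the *monotone packing number*
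$$P(K,\varepsilon)=\sup\{m:\ \exists\,(u_i,w_i)_{i\le m}\text{ in }K\text{ with }\langle u_i-u_j,w_i-w_j\rangle\ge\varepsilon^2\text{ for }i\ne j\}.$$

Let $N(K,\varepsilon)$ be the least number of evaluations of $R$ and of the resolvent of $\Psi$ that guarantees residuals at most $\varepsilon$. Theorem 10 shows that, for $\operatorname{diam}K\le1$ and $\varepsilon\le1$,
$$\frac{\varepsilon^2}{8}P(K,9\varepsilon)-1\ \le\ N(K,\varepsilon)\ \le\ c\,\varepsilon^{-9}P(K,\varepsilon/2)\log\frac{2P(K,\varepsilon/2)}{\varepsilon},$$
where $c$ is an absolute constant. The lower bound holds for randomized algorithms. It also holds when $\Psi$ is a weakly continuous, strongly monotone bijection of $H$, with modulus $4\varepsilon^2$.

Theorem 12 shows that, for separable $H$, a strongly convergent deterministic algorithm exists exactly when
$$(u_n,w_n)\in K,\quad(u_n,w_n)\rightharpoonup(u,w)\quad\Longrightarrow\quad\limsup_n\langle u_n,w_n\rangle\le\langle u,w\rangle.\tag{M}$$
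This is the familiar hypothesis for passing to weak limits in a monotone graph. When it fails, no deterministic algorithm converges even weakly on all instances.

The usual approach to an indefinite problem is to cut the domain into pieces on which it is nearly convex; see [11, 12] for quadratic and d.c. programming. The number of pieces is a chromatic number, whereas $P$ is a clique number. The difference matters. Example 16 gives sets $C,Q$ with finite complexity at every accuracy, although $C\times Q$ has no finite cover of this kind.

Our method instead uses centerpoints, as in convex and mixed-integer optimization [13, 14]. The main step, Lemma 6, shows that the nonconvex cuts supplied by monotonicity admit a centerpoint whose depth is controlled by $P$.

Several ideas come from elsewhere. The indefinite form and its affine tangents belong to the theory of Fitzpatrick functions [15]. The number $P$ resembles the convexified packing number of [16]. Our potential function is the capacity of a Gaussian channel [17]. The quantitative lower bound hides a bump, as in [14], and Algorithm 11 imitates the proof of the low basis theorem [18].

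## 2. Basic Concepts

We use the standard terminology of [19]. Put $X=H\times H$, with the product norm. Translations and dilations of $X$ preserve the class of problems, so we assume from now on that
$$0\in K,\qquad\operatorname{diam}K\le1,\qquad0<\varepsilon\le1.$$

For $z=(u,w)$ and $z'=(u',w')$, put
$$q(z)=\langle u,w\rangle,\qquad[z,z']=\tfrac12\big(\langle u,w'\rangle+\langle u',w\rangle\big).$$
Then $q(z)=[z,z]$ and $|[z,z']|\le\frac12\|z\|\|z'\|$, so $q$ is 1-Lipschitz on $K$. In the coordinates $x=(u+w)/2$ and $y=(u-w)/2$,
$$q(z)=\|x\|^2-\|y\|^2,\qquad\|z\|^2=2\|x\|^2+2\|y\|^2.$$

Let $J=(\mathrm{Id}+\Psi)^{-1}$. We use the following terms.

(i) An *evaluation* returns $J$ at one point and $R$ at one point. An algorithm knows $K$ and may compute freely between evaluations.

(ii) A point $z\in K$ is an *$\varepsilon$-solution* if $r(z):=\|u-J(u+w)\|\le\varepsilon$ and $\|z-Rz\|\le\varepsilon$.

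(iii) $N(K,\varepsilon)$ is the least number of evaluations within which some deterministic algorithm outputs an $\varepsilon$-solution of every instance. $N^{\rm ran}(K,\varepsilon)$ is the analogous number for randomized algorithms with success probability at least $1/2$.

(iv) $K$ is *flat* if $\langle u-w,e\rangle$ is constant on $K$ for some unit vector $e$. Adding one coordinate to $H$ makes any $K$ flat and does not change $P$.

(v) A *cut at $z\in K$* is an affine function $\ell:X\to\mathbb R$ that is $(4/\varepsilon)$-Lipschitz and satisfies $\ell(z)=q(z)+\varepsilon^2$. It is *valid* if $\ell\le q$ on $\Upsilon$.

For any cut, $\ell-q$ is $(5/\varepsilon)$-Lipschitz on $K$, and it is at most $6/\varepsilon$ there.

To obtain (2), let $K=C\times Q$, let $A$ be $\varsigma$-inverse strongly monotone, and let $\varrho$ satisfy the standard conditions of [20], with resolvent $F_\varpi$. For $0<\mu\le2\varsigma$, the mapping
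$$R(u,w)=\big(\operatorname{proj}_C(u-\mu Au),\,F_\varpi w\big)\tag{3}$$
is nonexpansive, and its fixed point set is $\mathrm{VI}(A,C)\times\mathrm{EP}(\varrho,Q)$.

The projection of $K$ onto any nonempty closed convex product $C'\times Q'\subset K$ has the form (3). Indeed, take $A=(\mathrm{Id}-\operatorname{proj}_{C'})/\mu$ and $\varrho(w,w')=(\operatorname{dist}(w',Q')-\operatorname{dist}(w,Q'))/\varpi$. Then $F_\varpi=\operatorname{proj}_{Q'}$ on $Q$, because $\operatorname{diam}Q\le1$.

## 3. Useful Lemmas

We begin with three known results.

**Lemma 2** (Minty; see [19]). *An operator $\Psi$ is maximal monotone if and only if its graph is $\{z:y=Tx\}$ for a nonexpansive $T:H\to H$. In that case $Tx=J(2x)-x$.*

Thus $r(z)=\|y-Tx\|$, and $r$ is 1-Lipschitz. Let $\bar z$ be the graph point with the same $x$-coordinate as $z$. Then
$$q(z-\bar z)=-r(z)^2,\qquad\|z-\bar z\|=\sqrt2\,r(z).\tag{4}$$
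If $T$ is $L$-Lipschitz with $L<1$, then $\mathrm{Id}\pm T$ are bijections, and graph points satisfy
$$q(z-z')\ge\tfrac14(1-L^2)\|z-z'\|^2.\tag{5}$$
In this case $\Psi$ is a strongly monotone Lipschitz bijection of $H$.

**Lemma 3** (Kirszbraun–Valentine; see [21]). *An $L$-Lipschitz mapping from a subset of one Hilbert space into another has an $L$-Lipschitz extension to the whole space.*

**Lemma 4** (Motzkin–Straus [22]). *Suppose that every independent set of a finite graph has at most $P$ vertices. Then two independent samples from any probability measure on the vertices are equal or adjacent with probability at least $1/P$.*

**Lemma 5.** *One evaluation either shows that $z\in K$ is an $\varepsilon$-solution or yields a valid cut at $z$.*

*Proof.* Suppose that $r(z)>\varepsilon$. Define the affine function
$$\ell(k)=q(k)-q(k-\bar z)-r(z)^2+\varepsilon^2.$$
Monotonicity gives $\ell\le q$ on $\Upsilon$, and (4) gives $\ell(z)=q(z)+\varepsilon^2$. Since $r$ vanishes at a point of $K$, we have $r(z)\le1$. The Lipschitz constant of $\ell$ is therefore at most $\|\bar z\|\le1+\sqrt2$.

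Suppose instead that $\|z-Rz\|>\varepsilon$, and put $v=(z-Rz)/\|z-Rz\|$. For $k\in\Upsilon$, the inequality $\|k-Rz\|\le\|k-z\|$ gives $\langle k-z,v\rangle\le-\varepsilon/2$. Hence
$$\ell(k)=q(z)+\varepsilon^2+\tfrac4\varepsilon\langle k-z,v\rangle$$
satisfies $\ell\le q(z)-1\le q$ on $\Upsilon$. □

In the next two lemmas, assume that $P=P(K,\varepsilon/2)$ is finite. Let $\kappa=48\varepsilon^{-3}$. If $K$ has finite dimension $d$, we may instead take $\kappa=d+2$. Put
$$\theta=\frac1{2\kappa P},\qquad\sigma^2=\frac{\varepsilon^6}{800\log(8/\theta)}.\tag{6}$$

**Lemma 6** (centerpoint). *Let $\nu$ be a finitely supported probability measure on $K$, and let $Z$ be the convex hull of its support. There is a point $z\in Z$ such that every cut $\ell$ at $z$ satisfies*
$$\nu\{k:\ell(k)-q(k)>\varepsilon^2/4\}\ge\theta.\tag{7}$$

*Proof.* Write $\delta=\varepsilon^2$. Suppose that each $z\in Z$ has a cut violating (7). By compactness, finitely many such cuts $\ell_j$ satisfy
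$$\varphi:=\max_j\ell_j\ge q+\tfrac78\delta\quad\text{on }Z.$$

For each $k\in\operatorname{supp}\nu$, let $p_k$ minimize $\varphi(p)-\frac12q(p)-[k,p]$ over $Z$. Since $\varphi$ is convex and the other terms are smooth, optimality along segments gives
$$\varphi(v)\ge\varphi(p_k)+[p_k+k,\,v-p_k],\qquad v\in Z.\tag{8}$$
The right side is affine in $v$. By the minimax theorem, some convex combination $\lambda_k$ of the $\ell_j$ also dominates it on $Z$. Using $\varphi(p_k)\ge q(p_k)+\frac78\delta$ and expanding, we obtain
$$\lambda_k(v)-q(v)\ge\tfrac78\delta-[v-p_k,\,v-k],\qquad v\in Z.\tag{9}$$

For support points, write $k\to k'$ if $\lambda_k(k')-q(k')>\frac38\delta$. By (9), $k\to k$. Call distinct points adjacent if there is an arrow between them in either direction.

Let $k,k'$ be distinct and nonadjacent. Then (9) gives
$$[k'-p_k,\,k'-k]\ge\delta/2,\qquad[k-p_{k'},\,k-k']\ge\delta/2.$$
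Put $a=k'-k$ and $b=p_{k'}-p_k$. Adding these two inequalities yields $[a,a+b]\ge\delta$. Next, add (8) for $k$ at $v=p_{k'}$ to (8) for $k'$ at $v=p_k$. This yields $[b,a+b]\ge0$. Therefore $q(a+b)\ge\delta$, that is,
$$q\Big(\frac{k'+p_{k'}}2-\frac{k+p_k}2\Big)\ge\frac{\varepsilon^2}4.$$
These midpoints belong to $K$, so every independent set has at most $P$ elements.

By Lemma 4, two independent samples from $\nu$ satisfy $k\to k'$ with probability at least $1/(2P)$. Hence, for some $k$, the set $E=\{k':k\to k'\}$ has $\nu(E)\ge1/(2P)$.

Write $\lambda_k=\sum_jt_j\ell_j$. For a support point $k'$, let $\omega(k')$ be the sum of the weights $t_j$ for which $\ell_j(k')-q(k')>\delta/4$. On $E$ we have
$$\tfrac38\delta<\tfrac14\delta+\tfrac6\varepsilon\,\omega(k'),$$
so $\omega>\varepsilon^3/48$ there. Integration gives
$$\sum_jt_j\,\nu\{\ell_j-q>\delta/4\}\ge\frac{\varepsilon^3}{96P}.$$
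Thus some $\ell_j$ satisfies (7), a contradiction.

In dimension $d$, Carathéodory's theorem lets us express $\lambda_k|_K$ as a convex combination of at most $d+2$ of the cuts. At each point of $E$, one of them exceeds $q+\delta/4$. So one of them satisfies (7) with $\kappa=d+2$. □

We need a measure of progress that does not depend on the dimension. Lift $k\in K$ to $\hat k=(k,q(k))\in X\times\mathbb R$, so that $\|\hat k\|^2\le2$. For a finitely supported probability measure $\nu$ on $K$, choose a finite-dimensional subspace $V$ containing its lifted support. Let $k\sim\nu$, let $g$ be an independent standard Gaussian vector in $V$, and put
$$\mathcal I(\nu)=h(\hat k+\sigma g)-h(\sigma g),$$
where $h$ is differential entropy. Enlarging $V$ does not change this number. The Gaussian maximum entropy bound [17] gives, with $D=\dim V$,
$$0\le\mathcal I(\nu)\le\frac D2\log\Big(1+\frac2{D\sigma^2}\Big)\le\sigma^{-2}.\tag{10}$$
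For nonempty $S\subset K$, let $\operatorname{cap}(S)$ be the supremum of $\mathcal I(\nu)$ over finitely supported probability measures on $S$.

**Lemma 7.** *Let $\nu$ be finitely supported on $S$, with $\mathcal I(\nu)\ge\operatorname{cap}(S)-\theta/20$. Let $\ell$ be a cut satisfying (7). If $S'=\{k\in S:\ell(k)\le q(k)\}$ is nonempty, then*
$$\operatorname{cap}(S')\le\operatorname{cap}(S)-\theta/20.$$

*Proof.* Let $\nu'$ be a finitely supported probability measure on $S'$. In a common subspace $V$, let $f$ and $f'$ be the densities of $\hat k+\sigma g$ under $\nu$ and $\nu'$. Let $\alpha$ and $\alpha'$ be their masses on
$$\{(k,\tau)\in V:\ell(k)-\tau>\varepsilon^2/4\}.$$
By (7) and the symmetry of $g$, we have $\alpha\ge\theta/2$. The function $\ell(k)-\tau$ is $(5/\varepsilon)$-Lipschitz and is nonpositive on the lifted support of $\nu'$. The Gaussian tail bound therefore gives
$$\alpha'\le\exp\big(-\varepsilon^6/(800\sigma^2)\big)=\theta/8\le\alpha/4.$$
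Use $(1+t)\log(1+t)+(1-t)\log(1-t)\ge t^2$ for $|t|\le1$, followed by Cauchy–Schwarz:
$$2\mathcal I\Big(\frac{\nu+\nu'}2\Big)-\mathcal I(\nu)-\mathcal I(\nu')\ge\int\frac{(f-f')^2}{2(f+f')}\ge\frac{(\alpha-\alpha')^2}{2(\alpha+\alpha')}\ge\frac{9\alpha}{40}\ge\frac\theta{10}.$$
The first term is at most $2\operatorname{cap}(S)$. Hence $\mathcal I(\nu')\le\operatorname{cap}(S)-\theta/20$. □

**Lemma 8.** *Assume (M). If $z_n$ is an $\varepsilon_n$-solution, $\varepsilon_n\to0$, and $z_n\rightharpoonup z$, then $z\in\Upsilon$.*

*Proof.* The demiclosedness principle [19] gives $Rz=z$. By (4), $\bar z_n-z_n\to0$. For each $k\in\operatorname{gra}\Psi$, condition (M) gives
$$0\le\limsup_nq(\bar z_n-k)=\limsup_nq(z_n-k)\le q(z-k).$$
By maximality, $z\in\operatorname{gra}\Psi$. □

## 4. Main Results

We treat complexity first and convergence second. The following algorithm searches a closed convex set $W\subset K$. It requires $P(K,\varepsilon/2)<\infty$ and uses the parameters (6).

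**Algorithm 9.**

*Step 0 (initialization).* Set $S_0=W$ and $t=0$.

*Step 1.* If $S_t$ is empty, report that $W$ contains no solution. Otherwise choose a finitely supported $\nu_t$ on $S_t$ with $\mathcal I(\nu_t)\ge\operatorname{cap}(S_t)-\theta/20$.

*Step 2.* Evaluate at the point $z_t\in W$ that Lemma 6 provides for $\nu_t$. If it is an $\varepsilon$-solution, return it.

*Step 3.* Take the cut $\ell_t$ of Lemma 5 and set
$$S_{t+1}=\{k\in S_t:\ell_t(k)\le q(k)\}.$$
Increase $t$ and go to Step 1.

**Theorem 10.** *Let $K\subset H\times H$ be closed and convex, with $0\in K$ and $\operatorname{diam}K\le1$. Let $0<\varepsilon\le1$ and $P=P(K,\varepsilon/2)$.*

(a) *If $P<\infty$, Algorithm 9 stops with a correct answer after at most*
$$U(\varepsilon):=c\,\varepsilon^{-9}P\log(2P/\varepsilon)$$
*evaluations, where $c$ is an absolute constant. If $K$ has finite dimension $d$, the choice $\kappa=d+2$ gives at most $c(d+1)^2P\log(2/\varepsilon)$ evaluations. These numbers bound $N(K,\varepsilon)$.*

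(b) *We have*
$$N^{\rm ran}(K,\varepsilon)\ge\tfrac18\varepsilon^2P(K,9\varepsilon)-1.$$
*If $K$ is flat, then $N^{\rm ran}(K,\varepsilon)\ge\frac12P(K,9\varepsilon)-1$, even with $R=\mathrm{Id}$.*

(c) *The bounds in (b) hold with $R$ a known projection and $\Psi$ a weakly continuous, $4\varepsilon^2$-strongly monotone, $(4\varepsilon^2)^{-1}$-Lipschitz bijection of $H$. They persist if an evaluation may use $\Psi$, $\Psi^{-1}$, or any resolvent in place of $J$. If $K=C\times Q$, these instances have the form (2).*

*Proof.* (a) The cuts are valid, so $\Upsilon\cap W\subset S_t$ for every $t$. Hence any answer is correct, and for $W=K$ the answer is an $\varepsilon$-solution. By Lemma 7, the number of evaluations is at most
$$1+20\operatorname{cap}(K)/\theta.$$
With $\kappa=48\varepsilon^{-3}$, (6) and (10) give the first bound.

In dimension $d$, the points counted by $P$ are $\varepsilon/\sqrt2$-separated in norm, so $P\le(4/\varepsilon)^d$. With $\kappa=d+2$, it follows that $\log(8/\theta)=O((d+1)\log(2/\varepsilon))$. Taking $D=d+1$ in (10) gives $\operatorname{cap}(K)=O((d+1)\log(2/\varepsilon))$, and the second bound follows.

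(b), (c) Take $m\ge2$ points of $K$ with $q(z_i-z_j)\ge81\varepsilon^2$ for $i\ne j$; if there are none, the bounds are trivial. Fix a unit vector $e$. By the pigeonhole principle, there are closed intervals $I_1,I_2$ of length $\varepsilon$ such that
$$W=\{(u,w)\in K:\langle u,e\rangle\in I_1,\ \langle w,e\rangle\in I_2\}$$
contains $M\ge\varepsilon^2m/4$ of the points, say $z_1,\dots,z_M$. If $K$ is flat, use the corresponding $e$ and take $W=K$ and $M=m$. In both cases there is a number $b$ with
$$b-\varepsilon\le\langle y,e\rangle\le b\quad\text{on }W.$$
Put $R=\operatorname{proj}_W$. If $K$ is a product, so is $W$, and $R$ has the form (3).

Let $E$ be the span of $e$ and all the $u_i,w_i$. Let $e_1,\dots,e_M$ be the standard basis of $\mathbb R^M$, and put $y_i'=y_i-\langle y_i,e\rangle e$. For $i\ne j$ we have $\|x_i-x_j\|^2\le1/2$, and so
$$\|y_i'-y_j'\|^2+\|6\varepsilon e_i-6\varepsilon e_j\|^2\le\|x_i-x_j\|^2-9\varepsilon^2\le L^2\|x_i-x_j\|^2,$$
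where $L^2=1-18\varepsilon^2$. By Lemma 3, the assignment $x_i\mapsto(y_i',6\varepsilon e_i)$ extends to an $L$-Lipschitz mapping
$$(T_0,\Phi):E\to(E\cap e^\perp)\times\mathbb R^M.$$
Extend it to $H$ by composing with $\operatorname{proj}_E$.

Put $\beta_i=b+3\varepsilon-\langle y_i,e\rangle\in[3\varepsilon,4\varepsilon]$, and define
$$T_*x=T_0x+(b+3\varepsilon)e,\qquad T_ix=T_*x-\big(\beta_i-\|\Phi x-6\varepsilon e_i\|\big)_+\,e.$$
These mappings are $L$-Lipschitz, and $T_ix_i=y_i$. Thus $z_i$ solves the instance defined by $T_i$. By (5), the associated operator $\Psi_i$ has the constants stated in (c). It is the direct sum of a continuous mapping of $E$ and the identity of $E^\perp$, so it is weakly continuous.

The sets
$$O_i=\{x:\|\Phi x-6\varepsilon e_i\|<4\varepsilon\}$$
are disjoint, and $T_i=T_*$ outside $O_i$. An $\varepsilon$-solution of instance $i$ satisfies $\langle y,e\rangle\le b+\varepsilon$, and hence $\langle T_ix,e\rangle\le b+2\varepsilon$. Its $x$-coordinate must therefore lie in $O_i$.

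Each permitted evaluation returns the unique graph point satisfying a prescribed linear equation in $(u,w)$. If the point returned for $T_*$ has $x\notin O_i$, the same point is returned for $T_i$.

Now fix the random choices of an algorithm that makes at most $n$ evaluations, and run it on $T_*$. The $x$-coordinates of the returned points and of the output meet at most $n+1$ of the sets $O_i$. On every other instance the run is identical and fails. For uniformly random $i$, the success probability is thus at most $(n+1)/M$. Hence $n\ge M/2-1$. □

In particular, $N(K,\varepsilon)$ is finite for all $\varepsilon$ if and only if $P(K,\varepsilon)$ is finite for all $\varepsilon$. Flatness cannot be dropped from the statement about $R=\mathrm{Id}$. For $H=\mathbb R$ and $K=[0,\frac12]^2$, the packing number has order $1/\varepsilon$, while bisection solves (1) in $O(\log(2/\varepsilon))$ evaluations.

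We now turn to convergence. Let $H$ be separable. Enumerate as $B_1,B_2,\dots$ the closed balls of $X$ with positive rational radii and centers in a countable dense set.

A *test* of a closed convex set $W\subset K$ is a finite procedure that returns an $\varepsilon$-solution in $W$ or correctly reports $W\cap\Upsilon=\emptyset$. Algorithm 9 is a test when the packing numbers are finite. Another test is given in the proof below.

**Algorithm 11.** For $n=1,2,\dots$, perform the following steps with $\varepsilon=2^{-n}$.

*Step 0 (initialization).* Set $W_0^n=K$, test it, and store the returned point.

*Step 1.* For $j=1,\dots,n$, test $W_{j-1}^n\cap B_j$. If a point is returned, store it and set $W_j^n=W_{j-1}^n\cap B_j$. Otherwise set $W_j^n=W_{j-1}^n$.

*Step 2.* Output the last stored point $z^n$, which lies in $W_n^n$.

**Theorem 12.** *Let $H$ be separable, and let $K\subset H\times H$ be nonempty, bounded, closed and convex. The following statements are equivalent.*

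(i) *$K$ satisfies (M).*

(ii) *Some deterministic algorithm, making finitely many evaluations per iterate, converges strongly to a point of $\Upsilon$ on every instance of Problem 1.*

(iii) *Some such algorithm converges weakly to a point of $\Upsilon$ whenever $\Psi$ is a strongly monotone Lipschitz bijection and $R$ is a projection.*

*In (iii), one may restrict to instances of the form (2) if $K=C\times Q$, and to $R=\mathrm{Id}$ if $K$ is flat.*

*If $P(K,\varepsilon)<\infty$ for all $\varepsilon$, then (M) holds. In that case, under the normalization of Section 2, Algorithm 11 converges strongly and produces the $2^{-n}$-solution $z^n$ within $2(n+1)U(2^{-n})$ evaluations in total.*

*Proof.* (i) ⇒ (ii). We first construct a test. Run Algorithm 9, but take for $z_t$ a point of least norm in $S_t$. Such a point exists because (M) makes $S_t$ weakly compact.

Suppose this procedure never stops. A subsequence of $(z_t)$ converges weakly to some $z\in\bigcap_tS_t$. Since $\|z_t\|\le\|z\|$, this subsequence converges strongly. However, for $s<t$ the function $\ell_s-q$ equals $\varepsilon^2$ at $z_s$ and is nonpositive at $z_t$. Hence $\|z_s-z_t\|\ge\varepsilon^3/5$, a contradiction.

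Now consider Algorithm 11. Put $W_0=K$. Let $W_j=W_{j-1}\cap B_j$ if this set meets $\Upsilon$, and let $W_j=W_{j-1}$ otherwise. By Lemma 8, a closed convex subset of $K$ that misses $\Upsilon$ contains no $2^{-n}$-solution for large $n$. A set that meets $\Upsilon$ always passes its test. Induction on $j$ therefore shows that $W_j^n=W_j$ for all large $n$.

Lemma 8 also shows that $\Upsilon$ is weakly compact, so there is $z^*\in\Upsilon\cap\bigcap_jW_j$. If $z^*\in B_j$, then $W_j\subset B_j$ by construction, and thus $z^n\in B_j$ for large $n$. The balls $B_j$ containing $z^*$ can be arbitrarily small. Hence $z^n\to z^*$ strongly.

(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). Suppose that (M) fails. Then there are $z_n\rightharpoonup z$ in $K$ with $\lim_nq(z_n-z)>0$.

We first show that this failure persists on a level set of any continuous linear functional $f$. If $f$ is constant on $K$, there is nothing to prove. Otherwise, take a segment in $K$ on which $f$ is not constant, with midpoint $p$. For large $n$, choose $p_n$ on that segment with
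$$f(p_n)=f(p)+f(z)-f(z_n).$$
Then $p_n\to p$. The points $(z_n+p_n)/2$ lie on one level set of $f$ and still violate (M).

Apply this successively to $\langle u,e\rangle$ and $\langle w,e\rangle$, where $e$ is a unit vector. We obtain a closed convex set $W\subset K$ on which (M) fails and $\langle y,e\rangle$ equals a constant $b$. If $K$ is a product, so is $W$. If $K$ is flat, simply take $W=K$. Put $R=\operatorname{proj}_W$.

There are $z_0\in W$, $a\in(0,\frac12]$ and vectors $v_i\rightharpoonup0$ with $z_0+v_i\in W$ and $q(v_i)\ge a$. After passing to a subsequence, both $|[v_i,v_j]|$ and $|\langle v_i,v_j\rangle|$ are at most $a2^{-i-j}$ for $i\ne j$. Let
$$\Delta=\Big\{t\in\ell^2:t_i\ge0,\ \sum_it_i\le1\Big\},\qquad z(t)=z_0+\sum_it_iv_i\in W.$$
The bounds on the cross terms give
$$q(z(t)-z(t'))\ge\tfrac a2\|t-t'\|^2,\qquad\|z(t)-z(t')\|^2\le2\|t-t'\|^2.$$
Consequently $t\mapsto x(t)$ is bi-Lipschitz, and $\Gamma=x(\Delta)$ is closed. With $\beta=\sqrt a/2$ and $L^2=1-a/4$, we also have
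$$\|y(t)-y(t')\|^2+\beta^2\|t-t'\|^2\le L^2\|x(t)-x(t')\|^2.$$
By Lemma 3, followed by projections, there is an $L$-Lipschitz mapping $(T_0,\beta\Phi)$ on $H$ such that
$$\langle T_0x,e\rangle=b,\qquad\Phi x\in\Delta,\qquad T_0x(t)=y(t),\qquad\Phi x(t)=t.$$

For a 1-Lipschitz function $\eta:\Delta\to[0,\infty)$, define
$$T_\eta x=T_0x+\Big(\beta\,\eta(\Phi x)+\frac{1-L}2\operatorname{dist}(x,\Gamma)\Big)e.$$
This is a strict contraction, so it defines a strongly monotone Lipschitz bijection $\Psi$. The solutions are exactly the points $z(t)$ with $\eta(t)=0$. Each evaluation depends on only one value of $\eta$.

We construct $\eta$ against a given algorithm, using two *pits*. A pit with center $p$ and radius $\rho$ is the function
$$g_{p,\rho}(t)=\rho/8+(\|t-p\|-\rho)_+.$$
To *deepen* it, replace $(p,\rho)$ by $(p',\rho/8)$, where $p'=p+(\rho/2)e_i$ and $e_i$ is a basis vector of $\ell^2$. The open balls $B(p',\rho/4)$ are disjoint for different $i$. We may therefore choose $i$ so that this ball contains no point at which $\eta$ has been queried. Outside that ball,
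$$g_{p',\rho/8}(t)\ge\|t-p'\|-\rho/8\ge\max\{\rho/8,\ \|t-p\|-5\rho/8\}\ge g_{p,\rho}(t).$$
We answer each query with the minimum of all pit functions introduced so far. By the last inequality, deepening never changes an earlier answer.

Start the two pits at $e_1/2$ and $e_2/2$, with a common radius $\rho_0\le1/2$. Since $z(e_1/2)\ne z(e_2/2)$, we can choose $\rho_0$, a continuous linear functional $f$, and numbers $\alpha_1<\alpha_2$ such that
$$f(z(t))<\alpha_1\ \text{ if }\|t-e_1/2\|\le\rho_0,\qquad f(z(t))>\alpha_2\ \text{ if }\|t-e_2/2\|\le\rho_0.$$
Each center moves a total $\ell^1$-distance of at most $4\rho_0/7$. It thus remains in $\Delta$ and in its initial ball.

By repeating outputs and inserting dummy evaluations, we may assume that evaluations and outputs alternate. Initially pit 1 is active. After an output $z$, switch the active pit if pit 1 is active and $f(z)<\alpha_1$, or if pit 2 is active and $f(z)>\alpha_2$. Then, whether or not a switch occurred, deepen the active pit.

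Let $\eta$ be the infimum of all functions introduced. It is nonnegative and 1-Lipschitz, and it agrees with all answers. Its zeros are exactly the limiting centers of the pits that are deepened infinitely often. There is at least one such pit, so the instance is solvable.

If there are infinitely many switches, the values of $f$ at the outputs do not converge. Otherwise one pit, say pit 1, is eventually always active. The unique solution then satisfies $f<\alpha_1$, while all late outputs satisfy $f\ge\alpha_1$. In neither case do the outputs converge weakly to a solution. This contradicts (iii).

For the last assertion, note that failure of (M) produced the infinite family $z(e_i)$, with $q(z(e_i)-z(e_j))\ge a$ for $i\ne j$. Thus finite packing numbers imply (M). Use Algorithm 9 as the test. Stage $n$ needs $n+1$ tests, and $U(\varepsilon/2)\ge2U(\varepsilon)$. Summing over the stages gives the stated count. □

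Algorithms 9 and 11 economize on evaluations; we make no claim about their arithmetic cost. When a suitable finite cover of $K$ is available, a simple projection method can be used instead.

**Proposition 13.** *Suppose that $K$ is the union of $m$ closed convex sets $K_j$, and that $q(z-z')\le\varepsilon^2/2$ whenever $z,z'$ lie in the same $K_j$. On each $K_j$, from any starting point, iterate*
$$z^+=\begin{cases}\operatorname{proj}_{K_j}\big(\frac12z+\frac12Rz\big),&\|z-Rz\|>\varepsilon,\\[2pt]\operatorname{proj}_{K_j}\big(\frac34z+\frac14\bar z\big),&\text{otherwise}.\end{cases}$$
*On at least one piece, an $\varepsilon$-solution is found within $9\varepsilon^{-2}$ evaluations.*

*Proof.* Take a piece containing some $z^*\in\Upsilon$, and suppose that $z$ is not an $\varepsilon$-solution. In the first case, nonexpansiveness decreases $\|z-z^*\|^2$ by at least $\varepsilon^2/4$. In the second case, $r(z)>\varepsilon$, and expanding $q(z^*-\bar z)\ge0$ gives
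$$\langle z^*-z,\bar z-z\rangle\ge r(z)^2-q(z^*-z)\ge r(z)^2/2.$$
By (4), the decrease is at least $r(z)^2/8$. The initial squared distance is at most 1. □

We finish with three examples. Dilating $K$ and $\varepsilon$ together changes neither $P$ nor $N$, so we omit the normalization. All estimates are for small $\varepsilon$.

**Example 14** (finite dimension). Let $K$ be finite dimensional, and let $p$ be the positive index of inertia of $q$ on $\operatorname{span}(K-K)$. Then $P(K,\varepsilon)\asymp\varepsilon^{-p}$. For the lower bound, $K$ contains a $p$-dimensional ball parallel to a positive definite subspace. For the upper bound, project $q$-orthogonally onto that subspace; this does not decrease $q$.

If $K$ is also flat, Theorem 10 gives
$$c_K\,\varepsilon^{-p}-1\le N^{\rm ran}(K,\varepsilon)\le N(K,\varepsilon)\le c_K'\,\varepsilon^{-p}\log(1/\varepsilon).$$
For $K=C\times Q$, the exponent $p$ is the rank of the inner product on $\operatorname{span}(C-C)\times\operatorname{span}(Q-Q)$. In this case the cost is determined up to one logarithmic factor.

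**Example 15** (ellipsoids). Let $C,Q\subset\ell^2$ be the coordinate ellipsoids with bounded positive semiaxes $(a_i)$ and $(b_i)$. Write $u_i=a_i\xi_i$ and $w_i=b_i\xi_i'$. For any sequences $\xi,\xi'\in\ell^2$,
$$\sum_ia_ib_i\,\xi_i\xi_i'\le\sum_ia_ib_i\Big(\frac{\xi_i+\xi_i'}2\Big)^2,$$
with equality when $\xi=\xi'$. Applying this to differences shows that $P(C\times Q,\varepsilon)$ is exactly the ordinary $\varepsilon$-packing number of the ellipsoid with semiaxes $\sqrt{a_ib_i}$.

If $a_ib_i\to0$, these numbers are finite. Otherwise, the points $(a_ie_i,b_ie_i)$ violate (M). A strongly convergent deterministic algorithm therefore exists if and only if $a_ib_i\to0$; neither ellipsoid need be compact. If $a_ib_i\asymp i^{-s}$ with $s>0$, the classical entropy estimate [23] gives
$$\log N(C\times Q,\varepsilon)\asymp\varepsilon^{-2/s}.$$

**Example 16** (two simplices). Let $\Delta\subset\ell^2$ be the simplex used above. For $K=\Delta\times\Delta$, the points $(e_i,e_i)$ violate (M) and form an infinite packing. Thus $N=\infty$, and no deterministic algorithm converges on all instances.

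For $K=\Delta\times(-\Delta)$, in contrast, Algorithm 11 converges strongly and
$$c_1\varepsilon^{-2}\le\log N(K,\varepsilon)\le c_2\,\varepsilon^{-2}\log(1/\varepsilon).\tag{11}$$
By Theorems 10 and 12, it suffices to prove (11) for $P$. Put $\delta=\varepsilon^2$.

For the lower bound, let $k=\lfloor1/(4\delta)\rfloor$. Choose exponentially many, in $k$, words $\xi\in\{0,1\}^k$ at mutual Hamming distance at least $k/4$. The points $(\xi/k,-(\mathbf1-\xi)/k)$ form a packing.

For the upper bound, let $(t_i,-s_i)$ be a packing. Round the coordinates of $t_i$ down to multiples of $\delta/4$, obtaining $t_i'$. Since $\|s_i-s_j\|_1\le2$,
$$-\langle t_i'-t_j',\,s_i-s_j\rangle\ge\delta/2\qquad(i\ne j).$$
Encode $t_i'$ by the set $\{(n,l)\in\mathbb N^2:1\le l\le4t_i'(n)/\delta\}$, which has at most $4/\delta$ elements.

Suppose that $m\ge2$ of these sets form a sunflower, meaning that all their pairwise intersections coincide. The corresponding vectors are $t_i'=t^\circ+\tau_i$, where the $\tau_i\ge0$ have disjoint supports. Hence
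$$\delta/2\le\langle\tau_i,s_j\rangle+\langle\tau_j,s_i\rangle.$$
Sum over pairs and use $\|\sum_i\tau_i\|_\infty\le1$. This gives $m(m-1)\delta/4\le m$, so $m\le1+4/\delta$.

The Erdős–Rado lemma [24] states that more than $k!(m-1)^k$ distinct $k$-element sets contain a sunflower with $m$ members. Pad our sets with private elements to make them distinct and of equal size. The lemma then gives $\log P=O(\delta^{-1}\log(1/\delta))$, which proves (11).

Nevertheless, for $\varepsilon\le1$ this set $K$ has no finite cover as in Proposition 13. Given any finite cover, color each pair $i<j$ by a piece containing $(e_i,-e_j)$. Ramsey's theorem gives $i<j<k$ such that $(e_i,-e_j)$ and $(e_j,-e_k)$ lie in the same piece. But
$$q\big((e_i,-e_j)-(e_j,-e_k)\big)=1.$$
Thus the centerpoint method solves split problems that cannot be divided into finitely many nearly convex pieces in this sense.
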